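# REMIX: Minimax Regret against Arbitrary Policy Classes in Unknown Weakly Communicating MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well an agent can compete with a given class of policies along a single trajectory of an unknown weakly communicating Markov Decision Process (MDP) whose rewards change arbitrarily over time. Suppose the MDP has $S$ states, $A$ actions and optimal value functions of span at most $H$, and the class has $n$ policies with $b$ bits of memory each. We give an algorithm whose expected regret, for large $T$, is
$$\tilde O\Big(\sqrt{HT\,\big(SA\min\{b+1,S\}+\log n\big)}\Big),$$
together with matching lower bounds. No mixing assumption or reset is needed. The cost of learning the dynamics therefore adds to the cost of selecting a policy. The optimal rate is $\sqrt{HSAT}$ against all stationary policies, but $S\sqrt{HAT}$ against just two history-dependent ones.

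## 1 INTRODUCTION

A reinforcement learning agent acts in an environment that it does not know and cannot restart. The usual model is an MDP with $S$ states and $A$ actions, in which the state-action pair $x=(s,a)$ leads to a state drawn from an unknown distribution $P_x$. For a fixed reward function, Bartlett and Tewari [2009] showed that regret is controlled by the span of the optimal bias vector. Their upper bound grows like $S$, their lower bound grows like $\sqrt S$, and they conjectured that the latter is correct.

With a fixed reward function, one stationary policy is essentially as good as any other way of behaving. Once the rewards change, the choice of benchmark matters. We study the resulting general problem, which combines reinforcement learning with prediction from expert advice.

Reward functions $r_1,\dots,r_T:\mathcal S\times\mathcal A\to[0,1]$ are fixed in advance. After playing $x_t=(s_t,a_t)$, the agent observes the function $r_t$ and the state $s_{t+1}$. Let $R^\pi=\mathbb E[\sum_t r_t(x_t)]$ be the expected reward of a policy or algorithm $\pi$ from the initial state $s_1$. The *regret* of an algorithm $\mathcal G$ against a class $\Pi$ is
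$$\Delta^{\mathcal G}(\Pi,T)=\max_{\pi\in\Pi}R^\pi-R^{\mathcal G}.$$
Each policy is evaluated on its own trajectory. It may be periodic or non-stationary, and it need never forget its initial state.

We again measure the difficulty of an MDP $M$ by a span, $\mathrm{sp}(V)=\max_sV(s)-\min_sV(s)$. Define the *uniform span*
$$H(M)=\sup\,\mathrm{sp}(V),$$
where $V$ ranges over the optimal value functions of all finite-horizon problems in $M$ with time-varying rewards in $[0,1]$.

We give an algorithm, REMIX, and lower bounds that establish the following minimax rates. They hold up to logarithmic factors once $T$ exceeds a polynomial in the parameters. In the last three rows the worst case is also over the class.

| Class $\Pi$ | Minimax regret |
|---|---|
| all stationary policies | $\sqrt{HSAT}$ |
| $n\ge SA$ Markov policies | $\sqrt{HT(SA+\log n)}$ |
| $n\ge 2^{SA}$ policies with $1\le b\le S$ bits of memory | $\sqrt{HT(bSA+\log n)}$ |
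| $n\ge2$ history-dependent policies | $\sqrt{HT(S^2A+\log n)}$ |

Thus both $\sqrt S$ and $S$ occur, and the memory of the benchmark decides between them.

The main idea is a recursion. A base algorithm plans in the empirical MDP and forecasts its own state distribution. These forecasts are accurate only to a factor of about $1\pm p$, with $p\approx S^{-1/2}$, which by itself would allow linear regret. However, this accuracy lets us write
$$\text{expected forecast}=(1-p)\cdot\text{actual distribution}+p\cdot\text{residual},$$
where the residual is nearly the state distribution of a Markov policy. Proving this requires concentration only along fixed directions, because the expected forecast is not random. That is what saves the factor $\sqrt S$.

The residual policy depends on the unknown MDP. But there is only one for each candidate MDP, so competing with all of them is another instance of the original problem. Its regret enters with weight $p$.

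### 1.1 RELATED WORK

For fixed rewards, Jaksch et al. [2010] proved a lower bound of order $\sqrt{DSAT}$, where $D$ is the diameter. The rate $\tilde O(\sqrt{\mathrm{sp}(h^\star)SAT})$ for the optimal bias $h^\star$ was reached by Zhang and Ji [2019], made tractable by Boone and Zhang [2024], and refined by Zamir et al. [2026].

For changing rewards and *known* dynamics, Even-Dar et al. [2009] obtained $\sqrt T$ regret when every policy mixes quickly. Abbasi-Yadkori et al. [2013] treated general policy classes under a mixing assumption, with changing transition models that are revealed to the agent. Closest to our setting is the work of Chandrasekaran and Tewari [2021]. They gave an exponential-time $\sqrt T$ algorithm against stationary policies in known communicating MDPs with a do-nothing action. Asymptotic guarantees against experts in reactive environments go back to de Farias and Megiddo [2006].

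For changing rewards and unknown dynamics, the episodic problem [Rosenberg and Mansour, 2019] has recently been solved at the minimax rate [Li and Tsuchiya, 2026, Zhang, 2026]. Those methods use resets and the fact that the benchmark has the same occupancy measure in every episode. Neither is available here.

Several of our ingredients are borrowed. The warm-up is that of Kearns and Singh [2002]. Exponential weights on paths form a Feynman–Kac filter [Del Moral, 2004]. Optimism through exponential utility and an inverse-count bonus appears in O'Donoghue [2021]. Paying only for the movement of the weights follows Geulen et al. [2010]. Drawing a random level of correction resembles the debiasing of Rhee and Glynn [2015]. We have not seen the recursion through residual policies elsewhere.

Our result is statistical. REMIX is computationally inefficient, uses bounds on the span and the diameter, and controls regret in expectation. Observing the whole reward function is essential, since bandit feedback can force regret of order $T^{2/3}$ [Dekel et al., 2014].

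## 2 PRELIMINARIES

For integers $H,D\ge1$, let $\mathcal M(H,D)$ be the set of weakly communicating MDPs with $H(M)\le H$ whose closed communicating class $\mathcal C$ has diameter at most $D$. Thus no action leaves $\mathcal C$, and any state of $\mathcal C$ can be reached from any other in expected time at most $D$. The agent does not know $\mathcal C$. The diameter will enter only a lower-order term.

Assume $S,A,T\ge2$. The letters $C$ and $c$ denote universal constants. Set
$$\ell=\lceil10\log(SAT)\rceil,\qquad \tau=e^{-\ell},\qquad k=8H\ell,\qquad p=\frac1{2\sqrt S},$$
$$K=1600S\ell^3,\qquad N_0=\big(64S(k+D)\ell\big)^2,\qquad n_0=(ST^2+1)^{S^2A}.$$
We divide time into *blocks* of $k$ steps. We ignore an incomplete last block, at a cost of at most $k$.

A *policy with $b$ bits of memory* has a memory state $z_t\in\{0,1\}^b$. It draws $a_t$ from a distribution determined by $(t,s_t,z_t)$, and $z_{t+1}$ is a function of $(t,z_t,x_t,s_{t+1})$. The case $b=0$ gives *Markov* policies, and $b=\infty$ stands for arbitrary history-dependent ones. In the upper bounds, a policy may also depend on the reward functions of earlier blocks. The recursion needs this freedom. The lower bounds do not use it.

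For a vector $v$, write $v^+$ for its positive part and $|v|_+$ for the sum of the entries of $v^+$. For probability vectors, $|v-v'|_+$ is the total variation distance.

Let $Q$ be a transition kernel. A *$Q$-flow* over a block is a sequence of nonnegative vectors $u_t$ on state-action pairs satisfying
$$\sum_au_{t+1}(s,a)=\sum_xu_t(x)Q_x(s).$$
We write $u^{\rm in}$ and $u^{\rm out}$ for its state vectors before the first step and after the last. The flows with a given input form a compact convex set. The marginals of any policy form a flow, and every flow is produced by the Markov policy $\pi_t(a|s)\propto u_t(s,a)$ [Puterman, 1994, Section 5.5].

## 3 REMIX

We first describe the base algorithm, TRACK. Its input is a class $\Pi$ of at most $n$ policies with $b<S$ bits of memory. Its learning rate is
$$\eta=\sqrt{\frac{(b+1)SA\ell^3+\log n}{kT}}.$$

**Warm-up.** TRACK plays a fixed action for one block and discards the data. It then plays $8SAN_0$ rounds of $2D+1$ steps. A pair is *known* once it has been sampled $N_0$ times. In each round TRACK maximizes the probability of playing a pair that is not known, as computed from the empirical frequencies at known pairs.

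It then waits for the block to end and takes $\mathcal C$ to be the set of states seen during the rounds. If some pair at these states is not known, or if it ever leaves this set, it gives up and plays a fixed action. The remaining blocks are numbered $j=1,2,\dots$, and block $j$ starts at time $t_j$.

**Episodes.** Blocks are grouped into episodes. Let $N(x)$ and $N(x,s')$ be the visit counts at the start of an episode. Its model and bonus are
$$\hat P_x(s')=\frac{N(x,s')+1/|\mathcal C|}{N(x)+1}\quad(s'\in\mathcal C),\qquad \beta(x)=\frac{6\ell(\ell+b)}{N(x)}.$$
A transition $(x,s')$ is *rare* if $N(x)\hat P_x(s')<K$. The episode stops at the end of a block if, over its steps so far,
$$\text{a rare transition has occurred, or}\quad\sum_t\frac1{N(x_t)}>\frac1{SK}.\tag{1}$$

Imagine replaying the current episode in $\hat P$, from its initial state, with the Markov policies used so far. Let $\alpha_j$ be the law of the state at time $t_j$ in this replay, conditioned on (1) not having occurred. In the first block of an episode, $\alpha_j$ is the point mass at the current state.

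---

**Algorithm 1** TRACK$(\Pi)$

Run the warm-up. Let $\rho_1$ be uniform on $\Pi\times\{0,1\}^b\times\mathcal C$.

**for** blocks $j=1,2,\dots$ **do**

1. *Target.* Consider drawing $(\pi,z,s)\sim\rho_j$ and running $\pi$ in $\hat P$ over the block. Let $\mu$ be the resulting flow, with input $\mu_j^{\rm in}$ and output $\mu_j^{\rm out}$. Let $\mathcal F_j(\nu)$ be the $\hat P$-flow of the Markov policy of $\mu$ from input $\nu$.
2. *Forecast.* Among $\hat P$-flows from $(\alpha_j-\mu_j^{\rm in})^+$, choose $u$ whose output is closest in $\ell_1$ to that of $\mathcal F_j((\mu_j^{\rm in}-\alpha_j)^+)$. Set $m=\mathcal F_j(\min\{\alpha_j,\mu_j^{\rm in}\})+u$.
3. *Play* the Markov policy of $m$ throughout the block.
4. *Update.* Reweight the simulated paths of step 1 by $e^{G}$, where $G=\sum_t(\eta r_t(x_t)+\beta(x_t))$, and normalize. Let $\rho_{j+1}$ be the resulting law of the final $(\pi,z,s)$.
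5. If (1) holds, start a new episode.

**end for**

---

We do not bound the regret of TRACK itself. We show that it has low regret when mixed with a residual policy. Define
$$\Gamma(n,b)=C\sqrt{HT\ell\,\big((b+1)SA\ell^3+\log n\big)}+CS^3A(H+D)^3\ell^6.$$

**Theorem 1.** *For every class $\Pi$ of at most $n$ policies with $b<S$ bits of memory, there is a class $\mathrm{Res}(\Pi)$ of at most $n_0$ Markov policies such that, for every $M\in\mathcal M(H,D)$ and every reward sequence,*
$$(1-p)\,R^{\mathrm{TRACK}(\Pi)}+p\max_{\pi\in\mathrm{Res}(\Pi)}R^\pi\ \ge\ \max_{\pi\in\Pi}R^\pi-\Gamma(n,b).$$

The class $\mathrm{Res}(\Pi)$ is constructed in Section 6.1. The bound $n_0$ on its size does not depend on $\Pi$, so the construction can be iterated.

---

**Algorithm 2** REsidual MIXing (REMIX)

Draw $I\in\{0,1,2,\dots\}$ with $\Pr(I=i)=(1-p)p^i$.

Set $\Pi_0=\Pi$ and $\Pi_{i+1}=\mathrm{Res}(\Pi_i)$.

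Run TRACK$(\Pi_I)$.

---

If $b\ge S$, the input is first replaced by a Markov class, as described in Section 6.2. Write $\bar b=\min\{b+1,S\}$.

**Theorem 2.** *Let $\Pi$ consist of $n$ policies with $b\in\{0,1,\dots,\infty\}$ bits of memory. For every $M\in\mathcal M(H,D)$ and every reward sequence,*
$$\Delta^{\mathrm{REMIX}}(\Pi,T)\le C\sqrt{HT\ell\,\big(\bar b\,SA\ell^3+\log n\big)}+CS^3A(H+D)^3\ell^6.$$

**Corollary 3.** *Apart from the same lower-order term, regret $\tilde O(\sqrt{HSAT})$ is achievable against all randomized stationary policies. Regret $\tilde O(\sqrt{HS(A+d)T})$ is achievable against all sequences of deterministic stationary policies with at most $d$ switches.*

*Proof.* Rounding action probabilities to multiples of $1/(AT^2)$ changes the expected reward by at most 1 and leaves a class with $\log n\le SA\ell$. The second class has $\log n\le(d+1)(S\log A+\log T)$. Both classes are Markov. $\square$

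## 4 SPAN AND DIAMETER

A bounded uniform span lets the agent reproduce the state distribution of any policy within one block. Write $(\mathcal T_Qg)(s)=\max_aQ_{s,a}^\top g$.

**Theorem 4.** *Let $M\in\mathcal M(H,D)$. Let $Q$ be either $P$, or a kernel on $\mathcal C$ with $|Q_x-P_x|_+\le1/(32H)$ for all $x\in\mathcal C\times\mathcal A$. Then*
$$\mathrm{sp}(\mathcal T_Q^kg)\le\tau\,\mathrm{sp}(g)\quad\text{for all }g.$$
*Moreover, let $w$ be a $Q$-flow and let $\nu\ge0$ have the same mass as $w^{\rm in}$, at most 1. Then some $Q$-flow $u$ from $\nu$ has $|w^{\rm out}-u^{\rm out}|_+\le\tau$.*

*Proof.* Take $g$ with values in $[0,1]$ and put $g_i=\mathcal T_P^ig$. Consider the $4H$-step problem with reward $g_{4H-i}(s)$ at step $i=0,\dots,4H-1$. From state $s$, each step has expected reward at most $g_{4H}(s)$, and the greedy policy attains this at every step. The optimal value is therefore $4Hg_{4H}$, which gives $\mathrm{sp}(g_{4H})\le1/4$.

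Replacing $P$ by $Q$ changes each entry of $g_{4H}$ by at most $1/8$. Hence $\mathcal T_Q^{4H}$ halves the span. Applying this $2\ell$ times proves the first claim.

For the second, the minimax theorem gives
$$\min_u|w^{\rm out}-u^{\rm out}|_+=\max_{0\le g\le1}\big[\langle w^{\rm out},g\rangle-\langle\nu,\mathcal T_Q^kg\rangle\big]\le\max_{0\le g\le 1}\langle w^{\rm in}-\nu,\mathcal T_Q^kg\rangle\le\tau.\qquad\square$$

We next compare $H(M)$ with the parameters of earlier work. A *stay* action leaves the state unchanged with probability one.

**Proposition 5.**

1. *If $H(M)<\infty$, then for each fixed reward function the average-reward optimality equations have a solution with $\mathrm{sp}(h^\star)\le H(M)$.*
2. *If every stationary policy contracts total variation by $e^{-1/t_{\rm mix}}$ in one step, then $H(M)\le1+t_{\rm mix}$.*
3. *Let $M$ be communicating with diameter at most $D$. If every state has a stay action, then $H(M)\le4D$. If some state has one, then $H(M)\le32D^2$.*

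*Proof.* The discounted optimal value $V_\gamma$ is a limit of values for the rewards $\gamma^{t-1}r$, so its span is at most $H(M)$. Any limit point of $V_\gamma-\min V_\gamma$ as $\gamma\to1$ solves the optimality equations. This proves part 1.

Under the assumption of part 2, the optimal values satisfy $\mathrm{sp}(V_t)\le1+e^{-1/t_{\rm mix}}\mathrm{sp}(V_{t+1})$, which gives the bound.

For part 3, suppose that from any state the agent can be in any chosen state after exactly $i$ steps with probability at least $q$. Then $\mathrm{sp}(V_t)\le i+(1-q)\mathrm{sp}(V_{t+i})$, so $H(M)\le i/q$. With stay actions everywhere, Markov's inequality allows $i=2D$ and $q=1/2$.

With a stay action only at $s^\circ$, the agent reaches $s^\circ$ within $2D$ steps with probability at least $1/2$. From there, some travel time of at most $2D$ brings it to the chosen state with probability at least $1/(4D)$. Waiting at $s^\circ$ for the right moment allows $i=4D$ and $q=1/(8D)$. $\square$

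The diameter alone cannot replace $H(M)$. Take two states, one action that always swaps them, and another that swaps them with probability $1-1/T$. The diameter is at most 2, but changing the phase of the alternation takes time of order $T$. If the second half of the rewards favors a randomly chosen phase, every algorithm has linear regret against the two Markov policies that aim at the two phases.

## 5 LOWER BOUND

**Theorem 6.** *Let $S\ge16$, $A\ge7$, $D\ge H\ge C\log S$ and $T\ge CH(\bar bSA+\log n)$. Suppose that one of the following holds:*

*(i) $b=0$ and $n\ge SA$; (ii) $b=\infty$ and $n\ge2$; (iii) $b\ge1$ and $n\ge2^{SA}$.*

*Then there is a class $\Pi$ of at most $n$ policies with $b$ bits of memory such that every algorithm $\mathcal G$ satisfies*
$$\Delta^{\mathcal G}(\Pi,T)\ge c\sqrt{HT(\bar b\,SA+\log n)}$$
*for some $M\in\mathcal M(H,D)$ and some reward sequence. The bound $c\sqrt{HSAT}$ also holds against the stationary policies.*

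*Proof.* It suffices to obtain the two terms separately. Let $F$ be the power of two in $(S/8,S/4]$, and let $h=2\lfloor H/20\rfloor$. The states form a complete binary tree with $F$ leaves, together with two states $+$ and $-$. The agent starts at the root, and the depth is less than $h/4$. Unused states lead to the root, which raises the uniform span by at most 1.

**The term $SA$.** This is a version of the construction of Jaksch et al. [2010]. At an internal node, the action selects a child. At a leaf, each action leads to $+$ with probability $1/2$ and otherwise to $-$, except that one pair $x^\star$ leads to $+$ with probability $1/2+\epsilon$. The states $\pm$ are absorbing, and only $+$ pays reward, equal to 1.

At every step, all of this is overridden with probability $1/h$ by a reset to the root. The uniform span is then at most $h$ and the diameter at most $7h$. The class contains one stationary policy for each of the $FA$ possible choices of $x^\star$.

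The event $E_t$ of being at a leaf at time $t$ depends only on the resets. For $h<t\le T-h$ it has probability at least $3/(4h)$, and missing $x^\star$ on this event costs at least $\epsilon h/4$. Given $E_t$, the expected number of earlier leaf visits is at most $2T/h$.

Compare each instance with the one that has no special pair. Each play of $x^\star$ contributes at most $4\epsilon^2$ to the relative entropy. For a uniformly random $x^\star$, Pinsker's inequality gives
$$\Pr(x_t=x^\star\mid E_t)\le\frac1{FA}+2\epsilon\sqrt{\frac T{hFA}}.$$
This is at most $3/4$ for $\epsilon=\frac14\sqrt{hFA/T}$. The regret is therefore at least $c\epsilon T\ge c'\sqrt{HSAT}$.

**The term $\bar bSA$.** We hide a random key in the transition probabilities. Reading the key is slow, and only occasionally helps to predict later rewards.

*Dynamics.* Six actions are stay, go to the root, left, right, try $+$ and try $-$. A try reaches the named state with probability $1/h$ and otherwise does nothing. Inapplicable actions also do nothing.

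At half of the leaves, the other $A-6$ actions are *probes*. This gives $Y=(A-6)F/2$ probe pairs, each storing $v\le F/4$ independent uniform signs $\theta_{x,i}$. The remaining leaves carry labels $(i,\pm)$. With probability $\delta$, probe $x$ picks $i\le v$ uniformly and *reveals* that bit by moving to $(i,\theta_{x,i})$. Otherwise it does nothing. The diameter is at most $h$, and $H(M)\le4h+1$ by Proposition 5.

*Rewards.* There are $\Phi$ phases, each owning $d/v$ probe pairs and hence $d$ bits. In case (ii), take $v=F/4$, $\Phi=1$ and $d=vY$. In case (iii), take $v=d=\min\{b,F/4\}$ and $\Phi=Y$. Either way, $\Phi d$ is of order $\bar bSA$.

Let $L$ be the largest multiple of $dh$ with $2\Phi L\le T$. By assumption, $L/(dh)$ exceeds a large constant. Put
$$\delta=\frac{4d}L,\qquad W=\frac{2L}{dh},\qquad\epsilon=\frac1{8\sqrt W}.$$

Only the stay action at $+$ or $-$ is ever rewarded. A phase begins with a *reading period* of $L$ steps, in which this action pays $\epsilon/16$. A *betting period* of $L$ steps follows. For it, draw an independent coin $\zeta\in\{0,1\}$ with $\Pr(\zeta=1)=1/16$. Each bit $\theta$ of the phase governs $W$ consecutive rounds of $h/2$ steps. In each round a sign $\sigma$ with mean $\epsilon\zeta\theta$ is drawn, and staying at $y\in\{+1,-1\}$ pays $\frac12+\frac{\sigma y}4$.

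All these draws are made in advance. We measure the reward of a phase relative to the baseline $\epsilon L/16+L/2$.

*The class.* There are $2^\Phi\le n$ policies, one for each subset of the phases. Outside its subset, a policy goes to $+$ and stays there. Inside it, the policy spends $Lv/d$ reading steps on each probe pair of the phase, keeping a guess of each bit in $d$ bits of memory. In the betting period it goes to the guessed side for each bit in turn.

The expected time spent walking to a given probe pair and back after reveals is at most $5vh$. So with probability at least $0.9$, half of the allotted steps are probes. That many probes miss a given bit with probability at most $e^{-2}$. Each bit is therefore revealed with probability at least $3/4$, independently of its value. The policy whose subset is $\{\zeta=1\}$ thus exceeds the baseline, in expectation per phase, by at least
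$$\frac1{16}\Big(\frac34\cdot\frac{\epsilon L}4-\frac{\epsilon L}{16}\Big)-dh=\frac{\epsilon L}{128}-dh.$$

*Any algorithm.* Let $y$ be the sign of the state at the start of a betting round, with $y=0$ in the tree. The reward of that round is at most
$$\frac h2\Big(\frac12+\frac{\sigma y}4\Big)+\frac h4\#\{\text{successful tries}\}-\frac14\#\{\text{tries}\}-\frac14\#\{\text{probes}\}.$$
The middle two terms cancel in expectation.

Given $\zeta=1$, the laws of the $W$ signs under $\theta=\pm1$ are within total variation $\epsilon\sqrt{2W}\le1/4$. Couple the two runs so that, when these signs agree, the runs coincide until $\theta$ is revealed. This gives
$$\mathbb E[\sigma y]=\epsilon\,\mathbb E[\zeta\theta y]\le\frac\epsilon{64}+\epsilon\Pr(\zeta=1,\ \theta\text{ is revealed by the end of its phase}).$$
Summing over the rounds of a phase, the expected gain from betting is at most
$$\frac{\epsilon L}{256}+\epsilon\,\mathbb E\big[\zeta\cdot\#\{\text{probes of the phase's pairs up to its end}\}\big].$$

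A probe made before this betting period is independent of $\zeta$. It contributes $\epsilon/16$ and costs at least as much. A probe made during the period contributes at most $\epsilon$ and costs $1/4$. So no algorithm exceeds the total baseline by more than $\Phi\epsilon L/256$. The average regret is at least
$$\Phi\Big(\frac{\epsilon L}{256}-dh\Big)\ge c\sqrt{hT\Phi d},$$
and some realization of the key and the rewards attains this average.

**The term $\log n$.** Use the same rewards with $\Phi=1$, $d=\lfloor\log_2n\rfloor$ and $\zeta=1$, and disable the probes. For each of the $2^d$ keys, include the Markov policy that waits at $+$ and then bets on that key. The correct one exceeds the baseline by at least $\epsilon L/4-(d+1)h$. By the same coupling, any algorithm exceeds it by at most $\epsilon L/16$. The difference is at least $c\sqrt{HT\log n}$. $\square$

## 6 ANALYSIS

We first collect properties of TRACK. Fix $M\in\mathcal M(H,D)$ and a reward sequence. We may assume that $\eta k\le1/4$ and that the warm-up ends before time $T$, since otherwise $\Gamma(n,b)\ge T$. The choice of $N_0$ gives $k\beta(x)\le1/4$. Sums over $t$ run over the steps after the warm-up.

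Attach to every pair an i.i.d. sequence of successor states, used in order. By the Chernoff bound, with probability at least $1-2S^2AT\tau$, the empirical frequencies $\bar P$ at every sample size $N\le T$ satisfy $|\sqrt{\bar P_x(s')}-\sqrt{P_x(s')}|\le\sqrt{\ell/N}$. Since $|\hat P-\bar P|\le1/N$ entrywise, we then have
$$\Big|\sqrt{\hat P_x(s')}-\sqrt{P_x(s')}\Big|\le2\sqrt{\ell/N(x)}.\tag{2}$$
At a known pair, Cauchy–Schwarz now gives
$$|\bar P_x-P_x|_+,\ \ |\hat P_x-P_x|_+\ \le\ 2\sqrt{S\ell/N_0}\ \le\ \frac1{32(k+D)}.\tag{3}$$

**Lemma 7.** *Except with probability $O(S^2AT\tau)$, the warm-up identifies $\mathcal C$ and makes all its pairs known.*

*Proof.* Apply Theorem 4 to the indicator of $\mathcal S\setminus\mathcal C$. It shows that every policy is in $\mathcal C$ after one block, except with probability $\tau$.

While some pair in $\mathcal C\times\mathcal A$ is not known, a policy exists that plays it within a round with probability at least $1/2$. By (3), the true and estimated probabilities of playing a pair that is not known differ by at most $1/8$. So each round succeeds with probability at least $1/4$. At most $SAN_0$ successes are needed, and a Chernoff bound completes the proof. $\square$

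Call an episode *sound* if the warm-up succeeded and its model satisfies (2). This is determined when the episode starts. Since $\tau\le(SAT)^{-10}$ and the random sums below are $O(T^3)$, unsound episodes contribute $O(1)$ to their expectations. The same is true of the other concentration failures below, and we absorb these contributions without further comment. If TRACK gives up, we take $m_t$ uniform and $\alpha_j$ the point mass at the current state.

**Lemma 8.** *We have $\sum_t1/N(x_t)\le2SA\ell$, and there are at most $n_{\rm ep}=CS^3A\ell^4$ episodes.*

*Proof.* Within an episode, $x$ is visited at most $N(x)/(SK)+k\le N(x)$ times. So at its $i$th visit overall, $N(x)\ge i/2$. This proves the first claim.

It follows that the second condition in (1) ends at most $2S^2AK\ell$ episodes. A rare transition has $N(x,s')<2K$, so the first condition ends at most $2KS^2A$. $\square$

Note that $kn_{\rm ep}/N_0=O(SA\ell)$.

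Condition on the history at the start of a sound episode. The forecasts and policies that TRACK will use for as long as the episode lasts are then deterministic. Let $\mathbb P$ and $\hat{\mathbb P}$ be the laws of the episode under $P$ and $\hat P$. Let $\mathcal L_j$ be the event that it has not stopped before block $j$. By construction,
$$m_t(x)=\hat{\mathbb P}(x_t=x\mid\mathcal L_j)\qquad\text{for }t\text{ in block }j.\tag{4}$$

**Lemma 9.** *If $E\subseteq\mathcal L_j$ is determined by the path up to $s_{t_j}$, then*
$$\mathbb P(E)\le e^{p/2}\,\hat{\mathbb P}(E)+e^2\tau\qquad\text{and}\qquad\hat{\mathbb P}(E)\le e^{p/2}\,\mathbb P(E)+e^2\tau.$$

*Proof.* Let $(Q,Q')$ be $(P,\hat P)$ in either order. Put $\lambda=2\ell/p$, so that $K=100\lambda^2\ell$. Fix $x$ and write $N=N(x)$.

For a transition that is not rare, (2) gives $|\sqrt{P/\hat P}-1|\le1/(5\lambda)$. Hence $y=Q/Q'-1$ satisfies
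$$|y|\le1/\lambda,\qquad Q'y^2\le24\ell/N,\qquad Qy^2\le48\ell/N.$$
For a rare transition, (2) gives $|Q-Q'|\le8\sqrt{K\ell}/N=80\lambda\ell/N$.

Now use $(1+y)^\lambda\le1+\lambda y+\lambda^2y^2$, the identity $Qy=(Q-Q')+Q'y^2$, and the fact that $Q-Q'$ sums to zero. We obtain
$$\sum_{s'\text{ not rare}}Q_x(s')\Big(\frac{Q_x(s')}{Q'_x(s')}\Big)^\lambda\le1+\frac{152\lambda^2S\ell}N\le e^{2SK/N}.$$

Let $\Lambda$ be the likelihood ratio of the path under $Q$ against $Q'$. By the last display,
$$\Lambda^\lambda\,\mathbf 1\{\text{no rare transition}\}\,\exp\Big(-2SK\sum_t1/N(x_t)\Big)$$
is a supermartingale under $Q$. On $\mathcal L_j$, the indicator is one and the exponential is at least $e^{-2}$. So $\mathcal L_j\cap\{\Lambda>e^{p/2}\}$ has probability at most $e^{2-\lambda p/2}=e^2\tau$ under $Q$. On the rest of $E$, the likelihood ratio is at most $e^{p/2}$. $\square$

Let $q_t$ be the unconditional law of $x_t$ under TRACK. Let $m_j^{\rm out}$ be the output of the forecast in block $j$, and put $e_j=|\alpha_{j+1}-m_j^{\rm out}|_+$.

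**Lemma 10.** *The forecasts satisfy*
$$\sum_t\big|(1-p)q_t-\mathbb Em_t\big|_+\le Ckn_{\rm ep},\qquad\mathbb E\sum_je_j\le Cn_{\rm ep},\qquad\mathbb E\sum_{t,x}\frac{m_t(x)}{N(x)}\le CSA\ell.$$

*Proof.* We condition on the start of each episode, sum over episodes and take expectations. For $t$ in block $j$, equation (4) and two applications of Lemma 9 give
$$\mathbb P(x_t=x,\mathcal L_{j+1})\le e^{p/2}\hat{\mathbb P}(\mathcal L_j)m_t(x)+O(\tau)\le e^p\,\mathbb P(\mathcal L_j)m_t(x)+O(\tau).$$
The terms $\mathbb P(\mathcal L_j)m_t(x)$ add up to $\mathbb Em_t(x)$. The left sides add up to $q_t(x)-\Pr(x_t=x,\text{ block }j\text{ ends an episode})$. Since $(1-p)e^p\le1$, the first bound follows.

If block $j$ ends an episode, then $e_j\le1$. Otherwise $m_j^{\rm out}$ and $\alpha_{j+1}$ are the $\hat{\mathbb P}$-laws of the same state given $\mathcal L_j$ and $\mathcal L_{j+1}$, so $e_j\le1-\hat{\mathbb P}(\mathcal L_{j+1}\mid\mathcal L_j)$. By Lemma 9, one episode contributes at most
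$$1+2\sum_j\hat{\mathbb P}(\mathcal L_j\setminus\mathcal L_{j+1})+O(T\tau)=O(1).$$
This proves the second bound.

Finally, Lemma 9 also gives
$$\mathbb P(\mathcal L_j)m_t(x)\le4\,\mathbb P(x_t=x,\mathcal L_{j+1})+2\,\hat{\mathbb P}(x_t=x,\mathcal L_j\setminus\mathcal L_{j+1})+O(\tau).$$
Divide by $N(x)\ge N_0$ and sum. By Lemma 8, the total is at most $8SA\ell+2kn_{\rm ep}/N_0+O(1)$. $\square$

The last lemma shows that the bonus suffices for optimism, however large the range of the value function.

**Lemma 11.** *Fix $x\in\mathcal C\times\mathcal A$ and $V\in\mathbb R^{\mathcal C}$. With probability at least $1-e^{-\ell-b}$, at all sample sizes $N_0\le N(x)\le T$,*
$$e^{\beta(x)}\,\hat P_x^\top e^V\ge\exp(P_x^\top V).$$

*Proof.* Subtract a constant so that $P_x^\top V=0$. Every entry of $\hat P_x$ is at least $e^{-\ell}$, so the claim is immediate if $\max V\ge\ell$.

Otherwise let $X=\max\{V,-2\}$ and $W=X+X^2/4$. Then $e^V\ge(1+X/2)^2=1+W$. The variable $y=X/(2\ell)$ is at most $1/2$ and has nonnegative mean. Moreover,
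$$e^{-W/(2\ell)}\le e^{-y-y^2}\le1-y.$$
By the maximal inequality for nonnegative supermartingales, with the stated probability all partial sums of $W$ over the samples are at least $-2\ell(\ell+b)$. In that case
$$\hat P_x^\top e^V\ge\frac{N(x)-2\ell(\ell+b)}{N(x)+1}\ge1-\frac{\beta(x)}2\ge e^{-\beta(x)}.\qquad\square$$

### 6.1 PROOF OF THEOREM 1

**The forecasts earn enough reward.** Let $\pi^\star$ be a best policy in $\Pi$, and let $U_t(z,s)$ be its true expected reward from time $t$ on. These values are not random.

Apply Lemma 11, for each $(t,z,x)$, to the vector $s'\mapsto\eta U_{t+1}(z',s')$, where $z'$ is the updated memory. There are at most $T2^bSA$ such vectors, so all the inequalities hold except with probability $SAT\tau$. Jensen's inequality over the action, followed by backward induction through block $j$, gives
$$\mathbb E_{\pi^\star,\hat P}\big[e^{G+\eta U_{t_{j+1}}}\,\big|\,z,s\big]\ge e^{\eta U_{t_j}(z,s)}.$$

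Let $Z_j$ be the normalizing constant in step 4, and let $\Psi_j=\sum_{z,s}\rho_j(\pi^\star,z,s)e^{\eta U_{t_j}(z,s)}$. The last display says that $Z_j\Psi_{j+1}\ge\Psi_j$. After the final block, $\Psi\le1$. Hence
$$\sum_j\log Z_j\ge\eta\max_{z,\,s\in\mathcal C}U_{t_1}(z,s)-\log(n2^bS).$$

Put $B_j=\sum_{t\in\text{block }j}\langle\mu_t,\beta\rangle$ and $B=\sum_jB_j$. Since $0\le G\le1/2$, the inequality $e^G\le1+G+G^2$ gives
$$\log Z_j\le\eta\sum_{t\in\text{block }j}\langle\mu_t,r_t\rangle+2B_j+2\eta^2k^2.$$
The policy $\pi^\star$ is in $\mathcal C$ at time $t_1$ except with probability $\tau$. Therefore
$$R^{\pi^\star}\le\sum_t\langle\mu_t,r_t\rangle+\frac{\log(n2^bS)+2B}\eta+2\eta kT+t_1.\tag{12}$$

We now compare the forecast with the target. By step 2, $\mu-m\le\mathcal F_j((\mu_j^{\rm in}-\alpha_j)^+)$ in block $j$, and
$$(\mu_j^{\rm in}-\alpha_j)^+\le(\mu_j^{\rm in}-\mu_{j-1}^{\rm out})^++(\mu_{j-1}^{\rm out}-\alpha_j)^+.$$
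The update gives $\mu_{j-1}^{\rm out}/Z_{j-1}\le\mu_j^{\rm in}\le2\mu_{j-1}^{\rm out}$. So the first vector on the right is at most $\mu_j^{\rm in}/2$, and its mass is at most $Z_{j-1}-1\le2\eta k+2B_{j-1}$. By (3) and Theorem 4, the second has mass at most $e_{j-1}+\tau$. For $j=1$, we assign everything to the second vector and put $e_0=1$.

The map $\mathcal F_j$ is linear and monotone, and $\mathcal F_j(\mu_j^{\rm in})=\mu$. Pairing with $\beta$ therefore gives
$$B_j-\sum_{t\in\text{block }j}\langle m_t,\beta\rangle\le\frac{B_j}2+(e_{j-1}+\tau)\frac{6k\ell(\ell+b)}{N_0}.$$
By Lemma 10, $\mathbb EB\le C(b+1)SA\ell^3$. Pairing with the rewards gives
$$\sum_t\langle\mu_t-m_t,r_t\rangle\le2\eta kT+2kB+k\sum_j(e_{j-1}+\tau).$$
Combining these bounds with (12), the inequality $k\le1/\eta$ and the choice of $\eta$, we obtain
$$\sum_t\langle\mathbb Em_t,r_t\rangle\ge R^{\pi^\star}-C\big(\eta kT+kn_{\rm ep}+t_1\big).\tag{13}$$

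**The residual policy.** Let $q_j^{\rm in}$ be the law of $s_{t_j}$ under TRACK. Define
$$w_t=\frac{\mathbb Em_t-(1-p)q_t}p,\qquad\omega_j=\frac{\mathbb E\alpha_j-(1-p)q_j^{\rm in}}p.$$
These vectors are not random. They may have negative entries, but each sums to one, and $\omega_1=q_1^{\rm in}$.

We define a Markov policy $\pi^M$ block by block. It plays a fixed action during the warm-up. If its state has law $\xi_j$ at time $t_j$, it follows a $P$-flow $u$ from $\xi_j$ that minimizes
$$\sum_{t\in\text{block }j}|w_t-u_t|_++2k\,|\omega_{j+1}-u^{\rm out}|_+.\tag{14}$$
The forecasts in block $j$, the vector $\alpha_{j+1}$, and the law of TRACK through block $j$ involve only the rewards of earlier blocks. So $\pi^M$ is a Markov policy in the sense of Section 2.

A *test* for block $j$ consists of rewards $f_t\in[0,1]^{\mathcal S\times\mathcal A}$ and a terminal reward $g\in[0,2k]^{\mathcal S}$. Let $V_t$ be its optimal values in $M$. They lie in $[0,3k]$. Since $\mathcal T_P^kg\le V_{t_j}\le k+\mathcal T_P^kg$, Theorem 4 gives $\mathrm{sp}(V_{t_j})\le2k$. Set
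$$\gamma_j=\max_{f,g}\Big[\sum_{t\in\text{block }j}\langle w_t,f_t\rangle+\langle\omega_{j+1},g\rangle-\langle\omega_j,V_{t_j}\rangle\Big].$$

The objective (14) is the maximum over tests of $\sum_t\langle w_t-u_t,f_t\rangle+\langle\omega_{j+1}-u^{\rm out},g\rangle$. By the minimax theorem, its minimum equals
$$\max_{f,g}\Big[\sum_{t\in\text{block }j}\langle w_t,f_t\rangle+\langle\omega_{j+1},g\rangle-\langle\xi_j,V_{t_j}\rangle\Big]\le\gamma_j+2k|\omega_j-\xi_j|_+.$$
As $u^{\rm out}=\xi_{j+1}$, these inequalities telescope. Since rewards lie in $[0,1]$, we get $R^{\pi^M}\ge\sum_t\langle w_t,r_t\rangle-\sum_j\gamma_j-2k$. By the definition of $w_t$,
$$(1-p)R^{\mathrm{TRACK}(\Pi)}+pR^{\pi^M}\ge\sum_t\langle\mathbb Em_t,r_t\rangle-p\sum_j\gamma_j-2k.\tag{15}$$

**Bounding $\gamma_j$.** Fix a maximizing test for each block, and define its Bellman gaps
$$\mathrm{gap}_t(s,a)=V_t(s)-f_t(s,a)-P_{s,a}^\top V_{t+1}\in[0,3k].$$
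For any $Q$-flow $u$ over the block, telescoping gives
$$\sum_t\langle u_t,f_t\rangle+\langle u^{\rm out},g\rangle-\langle u^{\rm in},V_{t_j}\rangle=\sum_t\big\langle u_t,(Q-P)V_{t+1}-\mathrm{gap}_t\big\rangle.$$
Apply this to the $\hat P$-flow $m$, whose input is $\alpha_j$, and to the $P$-flow $q$. With $t$ ranging over block $j$,
$$p\gamma_j=\mathbb E\sum_t\langle m_t,(\hat P-P)V_{t+1}\rangle+\sum_t\langle(1-p)q_t-\mathbb Em_t,\mathrm{gap}_t\rangle+\mathbb E\langle\alpha_{j+1}-m_j^{\rm out},g\rangle.\tag{16}$$
By Lemma 10, the last two terms sum over all blocks to at most $Ck^2n_{\rm ep}$.

For the first term, the key point is that the maximizing tests depend on the law of TRACK and not on its samples. We may therefore apply Bernstein's inequality, with a union bound only over times, pairs and sample sizes. Except with probability $SAT^2\tau$,
$$(\hat P_x-P_x)^\top V_{t+1}\le C\sqrt{\frac{\ell\,\mathrm{Var}_{P_x}(V_{t+1})}{N(x)}}+\frac{Ck\ell}{N(x)}.$$

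Under $P$ and any policy, $3k-V_t(s_t)$ is a submartingale with values in $[0,3k]$. Telescoping its square shows that the expected sum of these variances over the rest of a block is at most $9k^2$ from every state. Replacing $P$ by $\hat P$ one step at a time adds at most $k\cdot9k^2\max_x|\hat P_x-P_x|_+\le9k^2$, by (3). Summing over blocks,
$$\sum_{t,x}m_t(x)\mathrm{Var}_{P_x}(V_{t+1})\le18kT.$$
Cauchy–Schwarz and the third bound of Lemma 10 now show that the first terms in (16) sum to at most $C\ell\sqrt{kSAT}+CkSA\ell^2$.

Finally, $t_1\le CS^3A(H+D)^3\ell^4$ and $k^2n_{\rm ep}\le CH^2S^3A\ell^6$. Substituting (13) and these bounds into (15) gives, for a large enough constant in $\Gamma$,
$$(1-p)R^{\mathrm{TRACK}(\Pi)}+pR^{\pi^M}\ge\max_{\pi\in\Pi}R^\pi-\Gamma(n,b)+2.\tag{17}$$

**A finite class.** Partition the kernels according to the integers $\lfloor ST^2P_x(s')\rfloor$. From each cell that meets $\mathcal M(H,D)$, choose one member of $\mathcal M(H,D)$. Call the resulting set $\mathcal N$, so that $|\mathcal N|\le n_0$. Define
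$$\mathrm{Res}(\Pi)=\{\pi^{M'}:M'\in\mathcal N\}.$$

Kernels in the same cell are within total variation $T^{-2}$ at every pair. The expected reward of any policy or algorithm therefore differs by at most 1 between them. Applying (17) to the representative of the cell containing $M$ proves the theorem. $\square$

### 6.2 PROOF OF THEOREM 2

First let $b<S$. Put $R_i=\max_{\pi\in\Pi_i}R^\pi$, $\Gamma_0=\Gamma(n,b)$, and $\Gamma_i=\Gamma(n_0,0)$ for $i\ge1$. Theorem 1 gives
$$(1-p)R^{\mathrm{TRACK}(\Pi_i)}\ge R_i-pR_{i+1}-\Gamma_i.$$
Multiply by $p^i$ and sum over $i\ge0$. The left sides add up to $R^{\mathrm{REMIX}}$. The terms $R_i$ telescope, because $0\le R_i\le T$. Thus
$$\Delta^{\mathrm{REMIX}}(\Pi,T)\le\Gamma(n,b)+\frac p{1-p}\Gamma(n_0,0)\le\Gamma(n,b)+\frac{\Gamma(n_0,0)}{\sqrt S}.$$
Since $\log n_0\le S^2A\ell$, the last term is $O(\Gamma(n,b))$, as required.

Now let $b\ge S$. For each $\pi\in\Pi$ and $M'\in\mathcal N$, take the Markov policy with the same state-action marginals as $\pi$ in $M'$. These marginals involve only the rewards of earlier blocks. If $M'$ represents the cell of the true MDP, this policy earns at least $R^\pi-2$. Running REMIX on the resulting class of at most $nn_0$ Markov policies gives regret at most
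$$C\sqrt{HT\ell\,\big(SA\ell^3+S^2A\ell+\log n\big)}+CS^3A(H+D)^3\ell^6.$$
This implies the stated bound with $\bar b=S$. $\square$
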